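# Accelerated rates for BFGS and a low-memory trust-region variant on smooth convex functions

Claude

*Autonomous unpublished manuscript*

We prove that the BFGS method with a Wolfe line search reduces the objective error at the rate $O(k^{-2})$ on every convex $C^5$ function with bounded level sets. The constant depends on the parameters of the method, the diameter of the initial level set and bounds for the derivatives, but not on the number of variables. For $C^3$ and $C^4$ functions we obtain $O(k^{-3/2})$ and $O(k^{-2}\ln k)$. The same rates hold when the search direction solves a trust-region subproblem whose radius is bounded away from zero. We also construct secant matrices that differ from a multiple of the identity in rank at most five and retain the rate $O(k^{-2})$ for $C^5$ functions. Finally, on strictly convex quadratics, a BFGS trust-region method with no line search has an iteration bound of conjugate gradient order, provided that the initial matrix is a multiple of the identity that dominates the Hessian and has comparable norm.

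**Keywords:** trust region; BFGS method; low-memory update; accelerated convergence; worst-case complexity; large scale optimization

**AMS Subject Classification:** 90C06; 90C25; 90C53; 90C60

## 1. Introduction

Trust-region algorithms [6] minimize a smooth function $f:\mathbb R^n\to\mathbb R$ through a sequence of subproblems

$$\min_{d\in\mathbb R^n}\ \phi_k(d)=g_k^Td+\tfrac12 d^TB_kd,\quad\text{s.t. }\|d\|\le\Delta_k, \tag{1}$$

where $g_k=\nabla f(x_k)$ and $B_k$ approximates the Hessian. For large $n$, Apostolopoulou, Sotiropoulos and Pintelas [2] build $B_k$ from one or two BFGS updates of a multiple of the identity. They split each update into a rank-one subtraction, which makes the matrix singular, and a rank-one addition. Interlacing, the trace and the determinant then give the spectrum, and (1) is solved with vector operations only. Burdakov *et al.* [4] treat larger memories.

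The convergence theorem of [2] uses only a bound on $\|B_k\|$, and would hold equally for $B_k=I$. It leaves open whether the BFGS model is worth minimizing. Does it give a faster method than steepest descent when $n$ is much larger than the number of iterations?

The line search theory has the same gap. Powell [21] proved that BFGS with Wolfe steps converges on convex functions. Linear convergence under strong convexity is established in [5], and in [15] for limited memory. The explicit bounds of Rodomanov and Nesterov [22] and of Jin, Jiang and Mokhtari [13] start with a linear rate of steepest descent order. For a general initial matrix, they improve on it only after a number of iterations that grows with $n$. Ding *et al.* [7] treat convex functions with Lipschitz gradient and obtain a sharp bound for the smallest gradient norm.

Faster dimension-free rates are known on quadratics with exact line searches, where BFGS coincides with conjugate gradients [17]. They are also known for quasi-Newton matrices placed inside an explicit acceleration scheme, as in Jiang and Mokhtari [12]. To our knowledge, none has been proved for BFGS itself with inexact steps.

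We show that BFGS accelerates without any such scheme. Our bounds do not depend on $n$.

1. For convex $C^5$ functions with bounded level sets, BFGS with any Wolfe steps satisfies $f(x_k)-\min f=O(k^{-2})$, the order of Nesterov's method [19]. The direction may also be the solution of (1), if the radii are bounded away from zero (Theorem 4.1).
2. Under the same assumptions, a compressed BFGS update with $O(n)$ storage has the same order of convergence. Like BFGS, it needs no constants of the problem (Theorem 4.2).
3. On quadratics with condition number $\kappa$, suitably scaled BFGS restarted every $m\le\infty$ iterations needs $O((\sqrt\kappa+\kappa/m)\ln(1/\epsilon))$ iterations. This holds for any Wolfe steps (Theorem 4.4). It also holds for a trust-region method without line search whose initial matrix dominates the Hessian (Theorem 5.1).

The proofs start from the splitting used in [2]. The singular part of the update annihilates the step, so it takes the same value on the old and the new error vector. Hence the error, measured in the norm of $B_k$, satisfies a telescoping identity. We use this identity in place of the trace recursion of [5,21], and keep the determinant argument of those papers.

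Section 2 collects estimates for a single step, and Section 3 studies the two updates. Section 4 gives the algorithm and its rates. The line search is removed in Section 5, sharpness is discussed in Section 6, and Section 7 concludes.

*Notation.* The norm $\|\cdot\|$ is Euclidean, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. We put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. For a fixed minimizer $x^*$ we write
$$e_k=x_k-x^*,\qquad F_k=f(x_k)-f(x^*),\qquad \delta_k=F_k-F_{k+1}.$$
The letter $C$ denotes positive constants that depend at most on the Wolfe parameters $c_1,c_2$.

## 2. The subproblem

In Sections 2–4 we make the following assumption.

**ASSUMPTION 2.1** *The function $f\in C^2(\mathbb R^n)$ is convex, the set $\mathcal L=\{x:f(x)\le f(x_0)\}$ has diameter at most $R<\infty$, and $\nabla^2f\preceq LI$ on $\mathcal L$.*

If $f\in C^p$, we denote by $L_p$ a bound for $|\nabla^pf(x)[h,\dots,h]|$ over $x\in\mathcal L$ and $\|h\|=1$.

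For $B_k\succ0$, the solution $d_k$ of (1) is the feasible vector characterized by [16]

$$(B_k+\lambda_kI)d_k=-g_k,\qquad\lambda_k\ge0,\qquad\lambda_k(\Delta_k-\|d_k\|)=0. \tag{2}$$

We allow $\Delta_k=\infty$, in which case $\lambda_k=0$. A step $s_k=\alpha_kd_k$, $\alpha_k>0$, is a *Wolfe step* if

$$\delta_k\ge-c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2\,g_k^Ts_k, \tag{3}$$

where $0<c_1<c_2<1$. Set $c=c_1(1-c_2)$ and

$$D_k=-g_k^Td_k,\qquad q_k=d_k^TB_kd_k,\qquad r_k=\frac{s_k^Ty_k}{s_k^TB_ks_k}.$$

**LEMMA 2.2** *Let $x_k\in\mathcal L$, $g_k\ne0$ and $B_k\succ0$. Then $0<q_k\le D_k$ and*

$$-d_k^TB_ke_k\ge F_k-D_kR/\Delta_k. \tag{4}$$

*The last term may be omitted if $\|d_k\|<\Delta_k$. Moreover, a Wolfe step satisfies $s_k^Ty_k>0$ and*

$$D_k\le r_k\delta_k/c. \tag{5}$$

*Proof* By (2), $D_k=q_k+\lambda_k\|d_k\|^2$ and $-d_k^TB_ke_k=g_k^Te_k+\lambda_kd_k^Te_k$. Convexity gives $g_k^Te_k\ge F_k$. If $\lambda_k>0$, then $\|d_k\|=\Delta_k$ and
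$$\lambda_k|d_k^Te_k|\le\lambda_k\|d_k\|^2R/\Delta_k\le D_kR/\Delta_k.$$
This proves (4). The second condition in (3) gives $y_k^Td_k\ge(1-c_2)D_k$, so $r_k=y_k^Td_k/(\alpha_kq_k)\ge(1-c_2)/\alpha_k$. The first gives $\delta_k\ge c_1\alpha_kD_k$, and (5) follows. ■

Let $G_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$, so that $y_k=G_ks_k$. If $x_k,x_{k+1}\in\mathcal L$ and $s_k^Ty_k>0$, the Cauchy–Schwarz inequality yields

$$\frac{y_ky_k^T}{s_k^Ty_k}\preceq G_k\preceq LI,\qquad P_k:=\frac{(y_k^Te_{k+1})^2}{s_k^Ty_k}\le e_{k+1}^TG_ke_{k+1}. \tag{6}$$

Higher derivatives enter the analysis only through the next lemma.

**LEMMA 2.3** *Let $f\in C^p$ with $p\ge3$, and put $K=L_pR^p$. If $F_{k+1}<F_k\le F_0$ and $s_k^Ty_k>0$, then*

$$P_k\le32p^4F_k\max\{1,(K/F_k)^{2/p}\}. \tag{7}$$

*Proof* Take any $x,z$ with $f(x),f(z)\le f(x_k)$, and let $\varphi(t)=f(x+t(z-x))-f(x^*)$. On $[0,1]$ we have $0\le\varphi\le F_k$ and $|\varphi^{(p)}|\le K$. Put $h=1/\max\{1,(K/F_k)^{1/p}\}$. The Taylor polynomial $Q$ of $\varphi$ at $0$, of degree $p-1$, satisfies $|Q|\le F_k+Kh^p\le2F_k$ on $[0,h]$.

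Markov's inequality [3] states that a polynomial $Q$ of degree at most $p$ satisfies $\max|Q'|\le2p^2h^{-1}\max|Q|$ on an interval of length $h$. Applying it twice, we obtain
$$(z-x)^T\nabla^2f(x)(z-x)=Q''(0)\le8p^4F_kh^{-2}.$$
Now let $x$ lie on the segment $[x_k,x_{k+1}]$, and use this bound with $z=x_{k+1}$ and with $z=x^*$. The triangle inequality for the seminorm of $\nabla^2f(x)$ gives $e_{k+1}^T\nabla^2f(x)e_{k+1}\le32p^4F_kh^{-2}$. Averaging over the segment and using (6), we get (7). ■

## 3. The updated matrix

For $X\succeq0$ and a subspace $Z$, the *shorted matrix* $X/Z$ (see [1]) is defined by
$$w^T(X/Z)w=\min_{z\in Z}\,(w+z)^TX(w+z).$$
The minimizer can be chosen linearly in $w$, and $X-X/Z$ has rank at most $\dim Z$. If $Z$ is spanned by a vector $s$ with $s^TXs>0$, we write $X/s=X-Xss^TX/(s^TXs)$.

**LEMMA 3.1** *The map $X\mapsto X/Z$ is monotone and positively homogeneous. Moreover,*

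(1) *$0\preceq X/Z\preceq X$, the matrix $X/Z$ annihilates $Z$, and $(X/Z)/Z=X/Z$;*

(2) *for every vector $t$, the matrix $(X+tt^T)/Z-X/Z$ is positive semidefinite of rank at most one.*

*Proof* Only the rank statement is not immediate from the definition. Let $Tw$ be a linear choice of the point of $w+Z$ that minimizes the form of $X$. If $t^TTw=0$, then
$$w^T((X+tt^T)/Z)w\le(Tw)^TX(Tw)=w^T(X/Z)w.$$
Thus the difference vanishes on a subspace of codimension at most one. ■

### 3.1 *BFGS update*

For $B_k\succ0$ and $s_k^Ty_k>0$, the BFGS update is positive definite and satisfies [5]

$$B_k^+=B_k/s_k+\frac{y_ky_k^T}{s_k^Ty_k},\qquad\det B_k^+=r_k\det B_k. \tag{8}$$

Fix $\sigma>0$ and a restart period $m\in\{1,2,\dots,\infty\}$. We set $B_k=\sigma I$ for $k=0,m,2m,\dots$, and $B_k=B_{k-1}^+$ otherwise. Thus fewer than $m$ vector pairs are stored, and $m=\infty$ means that there is no restart. The iterations from one restart to the next form a *cycle*.

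**LEMMA 3.2** *Let $N_k=(d_k^TB_ke_k)^2/q_k$. For every step $s_k=\alpha_kd_k$ with $s_k^Ty_k>0$,*

$$e_{k+1}^TB_k^+e_{k+1}=e_k^TB_ke_k-N_k+P_k. \tag{9}$$

*Under the hypotheses of Lemma 2.2,*

$$N_k\ge F_k^2/D_k-2F_kR/\Delta_k, \tag{10}$$

*and the last term may be omitted if $\|d_k\|<\Delta_k$.*

*Proof* The matrix $B_k/s_k$ annihilates $s_k=e_{k+1}-e_k$. Hence
$$e_{k+1}^T(B_k/s_k)e_{k+1}=e_k^T(B_k/s_k)e_k=e_k^TB_ke_k-N_k,$$
and (8) gives (9). Relation (10) follows from (4), from $q_k\le D_k$, and from $\max\{a-b,0\}^2\ge a^2-2ab$ for $a,b\ge0$. ■

A small predicted decrease $D_k$ therefore subtracts a large amount from a nonnegative quantity, which cannot happen often. To pass from $D_k$ to the actual decrease, we need a dimension-free form of Powell's determinant estimate [21].

**LEMMA 3.3** *Let $\tau=1+L/\sigma$. If all steps are Wolfe steps, then $\prod_{j<k}r_j\le\tau^k$ for every $k$.*

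*Proof* It suffices to consider the first $\ell$ iterations of one cycle, numbered $0,\dots,\ell-1$. By (8), $B_{\ell-1}^+\preceq\sigma I+\sum_{j<\ell}y_jy_j^T/(s_j^Ty_j)$. The sum has rank at most $\ell$ and, by (6), trace at most $\ell L$. The arithmetic–geometric mean inequality, applied to its eigenvalues, gives $\prod_{j<\ell}r_j=\det(B_{\ell-1}^+/\sigma)\le\tau^\ell$. ■

The next property is known; see Fletcher [8] and [22].

**LEMMA 3.4** *Let $G_k\succ0$ and $0\le a\le1\le b$. If $aG_k\preceq B_k\preceq bG_k$, then $aG_k\preceq B_k^+\preceq bG_k$.*

*Proof* We have $B_k^+=B_k/s_k+(G_k-G_k/s_k)$. The second term is positive semidefinite, and the first lies between $a(G_k/s_k)$ and $b(G_k/s_k)$ by Lemma 3.1. ■

### 3.2 *Compressed update*

Restarting discards the gain accumulated in (9). We now keep this gain in a fixed number of vectors, by merging the negative terms of the updates into one vector and the positive terms into another. An extra coordinate records the point at which each term was generated. The use of the starting point and of a weighted sum of gradients is reminiscent of Nemirovski's method [18], but here $f$ is not minimized over a subspace.

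Fix any $R_0>0$. In $\mathbb R^{n+1}$ put
$$Jw=(w,0),\qquad z_k=(x_k-x_0,R_0),\qquad z^*=(x^*-x_0,R_0).$$
Let $Z_0=\operatorname{span}\{z_0\}$, and $Z_k=\operatorname{span}\{z_{k-1},z_k\}$ for $k\ge1$. We store vectors $u_k,v_k,h_k\in\mathbb R^{n+1}$ and a scalar $S_k$, all zero for $k=0$, and define

$$X_k=\sigma I+v_kv_k^T-\frac{u_ku_k^T}{S_k},\qquad Y_k=X_k/Z_k+h_kh_k^T,\qquad B_k=J^TY_kJ. \tag{11}$$

The fraction is omitted for $k=0$, so $B_0=\sigma I$.

**PROCEDURE 3.5** *Compressed update.*

1. Set $a_k=Y_kJd_k/D_k$, $u_{k+1}=u_k+a_k$ and $S_{k+1}=S_k+1/D_k$.
2. Let $H=\sigma I+v_kv_k^T+h_kh_k^T$. Choose a $2\times2$ rotation $O$ such that $[v_{k+1},t_k]=[v_k,h_k]\,O$ satisfies $t_k^TH^{-1}u_{k+1}=0$. Discard $t_k$.
3. Set $h_{k+1}=\big(y_k,\,-y_k^T(x_{k+1}-x_0)/R_0\big)/\sqrt{s_k^Ty_k}$.

The procedure takes $O(n)$ operations. Since $B_k-\sigma I$ has rank at most five, (1) reduces in $O(n)$ operations to a problem of fixed size, as in [2,4].

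**LEMMA 3.6** *Suppose that all steps are Wolfe steps with $\Delta_k\ge\Delta$, and let*
$$\bar\tau=\big(1+L(1+R^2/R_0^2)/\sigma\big)^2.$$
*Then, for every $k\ge1$, we have $X_k\succeq0$, $B_k\succ0$ and $B_ks_{k-1}=y_{k-1}$. Moreover,*

$$\prod_{j<k}r_j\le\bar\tau^{\,k}, \tag{12}$$

$$\sum_{j<k}\frac{F_j}{D_j}\le\frac{kR}{\Delta}+\Big[S_k\Big(\sigma(R^2+R_0^2)+\sum_{j<k}P_j\Big)\Big]^{1/2}. \tag{13}$$

*Proof* Assume that $X_k\succeq0$ and $B_k\succ0$, which is true for $k=0$. Since $h_k^Tz_k=0$, we have $Y_kz_k=0$. As $Z_{k+1}=\operatorname{span}\{z_k,Jd_k\}$ and $q_k\le D_k$,
$$Y_k/Z_{k+1}=Y_k-(D_k^2/q_k)\,a_ka_k^T\preceq Y_k-D_ka_ka_k^T.$$
By the Cauchy–Schwarz inequality, $u_{k+1}u_{k+1}^T/S_{k+1}\preceq u_ku_k^T/S_k+D_ka_ka_k^T$. Therefore $X'=H-u_{k+1}u_{k+1}^T/S_{k+1}$ satisfies
$$X'\succeq X_k+h_kh_k^T-D_ka_ka_k^T\succeq Y_k-D_ka_ka_k^T\succeq Y_k/Z_{k+1}\succeq0.$$
Since $J^T(Y_k/Z_{k+1})J=B_k/s_k$, Lemma 3.1 gives

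$$B':=J^T\big(X'/Z_{k+1}+h_{k+1}h_{k+1}^T\big)J\succeq B_k^+. \tag{14}$$

Next we estimate the effect of discarding $t_k$. We have $X_{k+1}=X'-t_kt_k^T$. For $w=H^{-1}t_k$, the choice of the rotation gives $X'w=t_k$. Hence $t_kt_k^T\preceq\chi X'$, where
$$\chi=w^TX'w=t_k^TH^{-1}t_k\le\frac{\|t_k\|^2}{\sigma+\|t_k\|^2},$$
because $H\succeq\sigma I+t_kt_k^T$. It follows that $X_{k+1}\succeq(1-\chi)X'\succeq0$ and $B_{k+1}\succeq(1-\chi)B'\succ0$. This completes the induction. The secant equation holds because $Js_k\in Z_{k+1}$.

By Lemma 3.1(2), $B'-B_{k+1}$ has rank at most one. Together with (8) and (14), this yields
$$\det B_{k+1}\ge(1-\chi)\det B'\ge\frac{r_k\det B_k}{1+\|t_k\|^2/\sigma}.$$
We multiply these inequalities and use $t_0=0$ and $B_k\preceq\sigma I+J^T(v_kv_k^T+h_kh_k^T)J$, obtaining
$$\prod_{j<k}r_j\le\Big(1+\frac{\|v_k\|^2}{\sigma}\Big)\Big(1+\frac{\|h_k\|^2}{\sigma}\Big)\prod_{j=1}^{k-1}\Big(1+\frac{\|t_j\|^2}{\sigma}\Big).$$
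Rotations preserve sums of squares. Thus the $k+1$ squared norms on the right add up to $\sum_{j=1}^k\|h_j\|^2$, which is at most $kL(1+R^2/R_0^2)$ by (6). The arithmetic–geometric mean inequality and $k+1\le2k$ give (12).

Finally, $z^*=z_j-Je_j$ and $Y_jz_j=0$, so (4) gives
$$a_j^Tz^*=-d_j^TB_je_j/D_j\ge F_j/D_j-R/\Delta.$$
Also $(v_k^Tz^*)^2\le\sum_{j<k}(h_j^Tz^*)^2\le\sum_{j<k}P_j$, since $(h_{j+1}^Tz^*)^2=P_j$. From $z^{*T}X_kz^*\ge0$ we get
$$(u_k^Tz^*)^2\le S_k\Big(\sigma(R^2+R_0^2)+\sum_{j<k}P_j\Big).$$
As $u_k=\sum_{j<k}a_j$, this proves (13). ■

## 4. The algorithm and its rate of convergence

The following algorithm searches along the trust-region step, an idea used by Nocedal and Yuan [20] and Gertz [10]. As in [9], every iteration starts with a radius that is at least a fixed number $\Delta$. The radii are otherwise arbitrary.

**ALGORITHM 1**

*Step 1:* Given $x_0$, $\sigma>0$ and $\Delta\in(0,\infty]$, set $B_0:=\sigma I$ and $k:=0$.

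*Step 2:* If $g_k=0$ stop; else choose $\Delta_k\ge\Delta$ and compute the solution $d_k$ of (1).

*Step 3:* Take any Wolfe step $x_{k+1}:=x_k+\alpha_kd_k$.

*Step 4:* Form $B_{k+1}$, using throughout either (a) the BFGS update with restart period $m$, or (b) Procedure 3.5. Set $k:=k+1$ and go to Step 2.

With update (a) and $\Delta=m=\infty$, this is the classical BFGS method. In that case an arbitrary $B_0\succ0$ is covered by a linear change of variables.

### 4.1 *The convex case*

**THEOREM 4.1** *Let Assumption 2.1 hold, let $f\in C^p$ with $p\in\{3,4,5\}$, and run Algorithm 1 with update* (a). *Put*
$$A=(\sigma+L)R^2+\tau^2(1+R/\Delta)^2F_0,$$
*and $\psi_3(u)=u^{2/3}$, $\psi_4(u)=\sqrt{u\ln(1+u)}$, $\psi_5(u)=\sqrt u$. If $F_k\ge\epsilon>0$, then*

$$k\le C\left[\sqrt{\frac A\epsilon}+\frac{(\sigma+L)R^2}{m\epsilon}+\tau\,\psi_p\Big(\frac{L_pR^p}{\epsilon}\Big)\right]. \tag{15}$$

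*In particular, for $m=\infty$ and $p=3,4,5$, the error $F_k$ is $O(k^{-3/2})$, $O(k^{-2}\ln k)$ and $O(k^{-2})$, respectively.*

*Proof* Let $K=L_pR^p$, $\beta=\tau/c$, $\varrho_j=r_j/\tau$, and
$$\pi(t)=32p^4\,t\max\{1,(K/t)^{2/p}\}+2tR/\Delta.$$
The function $\pi$ is nondecreasing, while $\pi(t)/t$ is nonincreasing.

The indices $j<k$ meet at most $1+k/m$ cycles, and $e_j^TB_je_j\le\sigma R^2$ at the start of each. We sum (9) over each cycle and use (5), (7) and (10). This gives

$$\sum_{j<k}\frac{F_j^2}{\beta\varrho_j\delta_j}\le E+\sum_{j<k}\pi(F_j),\qquad E=\sigma R^2\Big(1+\frac km\Big). \tag{16}$$

Put $W=k\epsilon/\beta$ and $w_j=W+\pi(F_j)$. For each $j$,

$$\frac{F_j^2}{\beta\varrho_j\delta_j}+\frac{\beta w_j^2\delta_j}{4F_j^2}\ge w_j\varrho_j^{-1/2}\ge w_j\Big(1-\frac12\ln\varrho_j\Big). \tag{17}$$

The weights $w_j$ are positive and nonincreasing. By Lemma 3.3, all partial sums of $\ln\varrho_j$ are nonpositive. Summation by parts therefore gives $\sum_{j<k}w_j\ln\varrho_j\le0$. We sum (17), apply (16) and cancel $\sum_{j<k}\pi(F_j)$, obtaining
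$$kW\le E+\frac\beta2\sum_{j<k}\frac{W^2+\pi(F_j)^2}{F_j^2}\,\delta_j\le E+\frac{\beta W^2}{2\epsilon}+\frac\beta2\int_\epsilon^{F_0}\frac{\pi(t)^2}{t^2}\,dt.$$
The second inequality holds because $t^{-2}$ and $\pi(t)^2/t^2$ are nonincreasing. By the choice of $W$,

$$k^2\epsilon\le2\beta E+\beta^2\int_\epsilon^{F_0}\frac{\pi(t)^2}{t^2}\,dt. \tag{18}$$

If $\epsilon<K$, direct integration gives $\int_\epsilon^K(K/t)^{4/p}dt\le5\epsilon\,\psi_p(K/\epsilon)^2$ for $p=3,4,5$. Hence, in all cases, the integral in (18) is at most $C[(1+R/\Delta)^2F_0+\epsilon\,\psi_p(K/\epsilon)^2]$. Since $\tau\sigma=\sigma+L$, we arrive at
$$k^2\le C\Big[\frac{(\sigma+L)R^2}{m\epsilon}\,k+\frac A\epsilon+\tau^2\psi_p(K/\epsilon)^2\Big].$$
An inequality $k^2\le ak+b$ with $a,b\ge0$ implies $k\le a+\sqrt b$, and (15) follows. ■

For the classical method with $B_0=LI$ and $p=5$, we have $F_0\le LR^2/2$, and the theorem reads
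$$f(x_k)-f(x^*)\le C\,\frac{LR^2+L_5R^5}{k^2}.$$
The compressed update attains this order with $O(n)$ storage.

**THEOREM 4.2** *Let Assumption 2.1 hold, let $f\in C^5$, and run Algorithm 1 with update* (b). *Then $F_k\le\bar A/(k+1)^2$ for all $k$, where*
$$\bar A=C\big[\bar\tau\sigma(R^2+R_0^2)+\bar\tau^2(1+R/\Delta)^2(F_0+L_5R^5)\big].$$

*Proof* Let $K=F_0+L_5R^5$, $\beta=\bar\tau/c$ and $C_1=32\cdot5^4$. By (7), $P_j\le C_1K^{2/5}F_j^{3/5}$. We use induction on $k$, the case $k=0$ being clear. Suppose that the bound holds for all $j<k$. Then
$$\sum_{j<k}P_j\le C_1K^{2/5}\int_0^\infty\min\{K,\bar A/t^2\}^{3/5}\,dt=6C_1\sqrt{K\bar A}.$$
Moreover, summation by parts gives
$$\sum_{j<k}(j+1)^3\delta_j\le\sum_{j<k}3(j+1)^2F_j\le3\bar Ak.$$
By the arithmetic–geometric mean inequality and $k!\ge(k/\mathrm e)^k$, it follows that $(\prod_{j<k}\delta_j)^{1/k}\le61\bar A/k^3$. Applying the same inequality again, with (5) and (12), we get
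$$S_k=\sum_{j<k}\frac1{D_j}\ge ck\Big(\prod_{j<k}r_j\delta_j\Big)^{-1/k}\ge\frac{k^4}{61\beta\bar A}.$$
The left side of (13) is at least $F_kS_k$. Therefore
$$\frac{k^2F_k}{\bar A}\le\frac{61\beta R}{k\Delta}+\left[61\beta\,\frac{\sigma(R^2+R_0^2)+6C_1\sqrt{K\bar A}}{\bar A}\right]^{1/2}.$$
If the constant in $\bar A$ is large enough, the second term is at most $1/8$. When $k\ge488\beta R/\Delta$, so is the first, and then $F_k\le\bar A/(4k^2)\le\bar A/(k+1)^2$. Otherwise $(k+1)^2F_k\le(1+488\beta R/\Delta)^2F_0\le\bar A$, again for a large enough constant. Neither requirement on the constant depends on $k$. ■

### 4.2 *The strongly convex case*

To obtain linear rates we divide (9) by $F_k$ before summing. For $0<\epsilon\le F_0$, put $\Lambda=1+\ln(F_0/\epsilon)$ and $\gamma_j=\delta_j/F_j$.

**LEMMA 4.3** *Consider the BFGS update with restart period $m$. Let $F_0\ge\dots\ge F_k\ge\epsilon$, and suppose that, for some $\mu,\eta>0$ and all $j<k$,*
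$$\|e_j\|^2\le2F_j/\mu,\qquad e_{j+1}^TB_j^+e_{j+1}\le\eta F_{j+1}.$$
*Then $\sum_{j<k}\gamma_j\le\Lambda$ and*

$$\sum_{j<k}\frac{N_j}{F_j}\le\frac{2\sigma}\mu\Big(1+\frac km\Big)+\eta\Lambda+\sum_{j<k}\frac{P_j}{F_j}. \tag{19}$$

*Proof* The first claim follows from $\gamma_j\le\ln(F_j/F_{j+1})$. Since $1/F_j=(1-\gamma_j)/F_{j+1}$, relation (9) gives
$$\frac{N_j-P_j}{F_j}\le\frac{e_j^TB_je_j}{F_j}-\frac{e_{j+1}^TB_j^+e_{j+1}}{F_{j+1}}+\eta\gamma_j.$$
The fractions on the right telescope within each cycle, and the first one of a cycle is at most $2\sigma/\mu$. ■

As in [14], we measure the departure of $f$ from a quadratic on a convex set $\Omega\ni x^*$ by a number $\omega\ge1$ such that

$$\mu I\preceq\nabla^2f(x)\preceq\omega\nabla^2f(x')\quad\text{for all }x,x'\in\Omega, \tag{20}$$

where $\mu>0$. The same inequalities hold for any two matrices in the closed convex hull $\mathcal G$ of these Hessians. By Taylor's formula, $2F_j=e_j^T\bar G_je_j$ for some $\bar G_j\in\mathcal G$ whenever $x_j\in\Omega$. Hence

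$$\|e_j\|^2\le2F_j/\mu,\qquad e_j^TGe_j\le2\omega F_j\quad(G\in\mathcal G). \tag{21}$$

**THEOREM 4.4** *Let Assumption 2.1 hold, let* (20) *hold on $\mathcal L$, and put $\kappa=(\sigma+L)/\mu$. If Algorithm 1 with update* (a) *has $F_k\ge\epsilon$, then*

$$k\le C\Big[\Big(\sqrt\kappa+\frac\kappa m+\frac{\tau R}\Delta\Big)\Lambda+\tau\omega\Lambda^2\Big]. \tag{22}$$

*If $f$ is quadratic and $\sigma\ge\mu$, the last term may be omitted.*

*Proof* By (5) and (10), $\gamma_j(N_j/F_j+2R/\Delta)\ge c/r_j$. Lemma 3.3 and the arithmetic–geometric mean inequality give $\sum_{j<k}r_j^{-1/2}\ge k\tau^{-1/2}$. Thus, by the Cauchy–Schwarz inequality,

$$\frac{ck^2}\tau\le\Lambda\Big(\sum_{j<k}\frac{N_j}{F_j}+\frac{2kR}\Delta\Big). \tag{23}$$

By (6) and (8), $B_j^+\preceq\sigma I+\sum_{i\le j}G_i$. In view of (21), Lemma 4.3 applies with $\eta=2\sigma/\mu+2\omega k$, and $P_j\le2\omega F_j$. Substituting (19) into (23) and using $\tau\sigma/\mu=\kappa$, we obtain
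$$k^2\le C\big[\kappa\Lambda^2+k\big(\kappa\Lambda/m+\tau R\Lambda/\Delta+\tau\omega\Lambda^2\big)\big],$$
which proves (22).

Now let $f$ be quadratic with Hessian $G$, and let $\sigma\ge\mu$. Lemma 3.4 gives $B_j^+\preceq(\sigma/\mu)G$, so we may take $\eta=2\sigma/\mu$. Put $a=s_j^Ty_j$ and $b=-g_j^Ts_j$. Then $\delta_j=b-a/2$, and $y_j^Te_{j+1}=s_j^Tg_{j+1}=a-b$. The conditions (3) give $\delta_j\ge c_1b$ and $(1-c_2)b\le a\le2b$. Therefore
$$P_j=(a-b)^2/a\le b^2/a\le\delta_j/c,$$
and $\sum_{j<k}P_j/F_j\le\Lambda/c\le(\sigma/\mu)\Lambda/c$. The same substitution now produces no term in $\omega$. ■

Thus, on quadratics, classical BFGS has the conjugate gradient order for all Wolfe steps and all $\sigma\in[\mu,L]$. This range contains every Rayleigh quotient $s^Ty/s^Ts$, which is the scaling used in [2].

## 5. The algorithm without line search

We now consider a trust-region method that is controlled only by the ratio test, with one gradient evaluation per iteration.

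**ALGORITHM 2**

*Step 1:* Given $x_0$, $\sigma>0$, $\Delta_0>0$ and $m\le\infty$, set $k:=0$.

*Step 2:* If $g_k=0$ stop. If $k\in\{0,m,2m,\dots\}$, set $B_k:=\sigma I$. Solve (1) and compute $\rho_k:=(f(x_k+d_k)-f(x_k))/\phi_k(d_k)$.

*Step 3:* If $\rho_k\ge3/4$, set $x_{k+1}:=x_k+d_k$ and $\Delta_{k+1}:=\max\{\Delta_k,2\|d_k\|\}$; if also $B_k\succ0$ and $s_k^Ty_k>0$, set $B_{k+1}:=B_k^+$.

*Step 4:* Define whichever of $x_{k+1}$, $\Delta_{k+1}>0$ and $B_{k+1}=B_{k+1}^T$ are still undefined, by any rule. Set $k:=k+1$ and go to Step 2.

Assumption 2.1 is not needed in this section.

**THEOREM 5.1** *Let $f\in C^2$, and let $\Omega$ be a convex set that contains a stationary point $x^*$, the iterates and the trial points of Algorithm 2. Suppose that* (20) *and $\nabla^2f\preceq\sigma I$ hold on $\Omega$, with $\omega^m\le5/4$, where $1^\infty=1$. Put*
$$\kappa=\sigma/\mu,\qquad b=1+\log_2\big(1+\sqrt{8F_0/\mu}\,/\Delta_0\big).$$
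*Then every step is accepted, and $F_k\ge\epsilon$ implies*

$$k\le2b+C\Big(\sqrt\kappa+\frac\kappa m\Big)\Lambda, \tag{24}$$

*with an absolute constant $C$. The hypotheses hold, for every $m$, on each quadratic whose Hessian has its spectrum in $[\mu,\sigma]$.*

*Proof* We show by induction that, after $i\le m$ updates in a cycle, the matrix $B$ satisfies

$$\omega^{-i}G\preceq B\preceq\omega^i\kappa G\quad\text{for all }G\in\mathcal G. \tag{25}$$

This is clear for $i=0$. Suppose that it holds for $B_j$. For some $G\in\mathcal G$,
$$f(x_j)-f(x_j+d_j)=D_j-\tfrac12d_j^TGd_j\ge D_j-\tfrac58q_j\ge\tfrac34\big(D_j-\tfrac12q_j\big),$$
where we used $q_j\le D_j$. Hence $\rho_j\ge3/4$ and $\delta_j\ge3D_j/8$, and the update is made. Lemma 3.4 preserves (25) for $G=G_j$. Passing from $G_j$ to any other member of $\mathcal G$ costs a factor $\omega$, which completes the induction.

By (21), no step is longer than $\sqrt{8F_0/\mu}$. The radius never decreases, and it doubles after each boundary step. Thus at most $b$ steps lie on the boundary.

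For the other steps, Lemma 3.2 gives $N_j\ge F_j^2/D_j$; its proof uses convexity only on $[x^*,x_j]\subset\Omega$. Hence $\gamma_jN_j/F_j\ge3/8$ for these steps. By (25), Lemma 4.3 applies with $\eta=5\kappa/2$, while (6) and (21) give $P_j\le5F_j/2$. If $k\ge2b$, the Cauchy–Schwarz inequality yields
$$\frac38\Big(\frac k2\Big)^2\le\Lambda\Big[2\kappa\Big(1+\frac km\Big)+\frac52\kappa\Lambda+\frac52k\Big].$$
Since $\kappa\ge1$, relation (24) follows. ■

**COROLLARY 5.2** *Let $f\in C^2$, not necessarily convex, and let $m<\infty$. Suppose that Algorithm 2 generates an infinite sequence converging to a stationary point $x^*$ with $0\prec\mu I\prec\nabla^2f(x^*)\prec\sigma I$. Then, with $\kappa=\sigma/\mu$,*
$$\limsup_{k\to\infty}F_k^{1/k}\le\exp\Big(-\frac1C\min\Big\{\frac1{\sqrt\kappa},\frac m\kappa\Big\}\Big).$$

*Proof* By continuity, the Hessian conditions of Theorem 5.1 hold on a small ball $\Omega$ around $x^*$. Choose a restart index $k_0$ such that $\|e_k\|+5\|g_k\|/(4\mu)$ is smaller than the radius of $\Omega$ for all $k\ge k_0$. Start the induction for (25) at $k_0$. It gives $B_k\succeq\frac45\mu I$ before $d_k$ is computed, so by (2) every trial point lies in $\Omega$. Now apply (24) from $k_0$, with $\epsilon=F_k$, and let $k\to\infty$. ■

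## 6. Sharpness of the bounds

The classical Chebyshev example (see [11]) shows that the orders $k^{-2}$ and $\sqrt\kappa+\kappa/m$ cannot be improved.

Let $\kappa=L/\mu\ge4$ and $m<\infty$. Let $T$ be the Chebyshev polynomial of degree $m$ for $[\mu,L]$, scaled so that $T(0)=1$. It takes the values $(-1)^i\vartheta$ at points $\mu=\nu_0<\dots<\nu_m=L$, where

$$\ln\frac1\vartheta=\ln\cosh\Big(m\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)\le\min\Big\{\frac{4m}{\sqrt\kappa},\frac{8m^2}\kappa\Big\}. \tag{26}$$

Let $l_i$ be the Lagrange polynomials of these points. Since $l_i(0)$ has the sign $(-1)^i$, the numbers $w_i=\vartheta|l_i(0)|$ add up to one. Take $f(x)=\frac12\sum_i\nu_i(x^{(i)})^2$, and choose $x_0$ with $\nu_i(x_0^{(i)})^2=w_i$. Every polynomial $Q$ of degree at most $m$ with $Q(0)=1$ satisfies
$$\sum_iw_iQ(\nu_i)^2\ge\Big(\sum_iw_i|Q(\nu_i)|\Big)^2\ge\vartheta^2,$$
with equality throughout only for $Q=T$. Hence $F_m\ge\vartheta^2F_0$ for every method whose steps lie in the span of the computed gradients.

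For $\kappa=m^2$, the level set has squared diameter $R^2=8F_0/\mu$, and (26) gives $F_m\ge\mathrm e^{-8}LR^2/(8m^2)$. Thus no such method has a dimension-free rate better than $k^{-2}$.

With $\Delta=\infty$ and exact line searches, which satisfy (3) for $c_1\le1/2$, each cycle of update (a) is a conjugate gradient run [17]. It multiplies every coordinate by $\pm\vartheta$, so $F_{jm}=\vartheta^{2j}F_0$ for all $j$. By (26), both $\sqrt\kappa$ and $\kappa/m$ are needed in (22).

## 7. Conclusions

On convex $C^5$ functions with bounded level sets, BFGS with Wolfe steps attains the optimal dimension-free order $k^{-2}$. The order persists along trust-region steps with radii bounded away from zero. It also persists when the matrix is compressed to a rank-five correction of a multiple of the identity. A model of the low-rank kind considered in [2] can therefore be provably faster than steepest descent.

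The bounds count iterations in exact arithmetic, and not the evaluations made within a line search. We do not know whether the rates for $C^3$ and $C^4$ functions are sharp. Without a line search, we have proved acceleration only when $\sigma I$ dominates a nearly constant Hessian. The theorems do not cover the sliding-window L-BFGS update with rescaling at every iteration that is used in [2,15], since dropping the oldest pair or rescaling breaks the telescoping of (9). The compressed update has not been tested numerically.
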